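\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\ground}{\Omega}
\newcommand{\indep}{\mathcal{I}}
\newcommand{\sol}{A^{\mathrm{sol}}}
\newcommand{\opt}{A^\star}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{The Curvature Bound for Resilient Submodular Maximization
without Basis Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

In resilient submodular maximization, a planner chooses an independent set of
a matroid, an adversary removes a few of its elements, and the planner
receives the value of the rest.
For objectives with curvature $\nu$, \citet[(7)]{tzoumas} guarantee a fraction
$\frac{1-\nu}{1+\nu}$ of the optimum.
\citet[Theorem~1]{corah} raises this to $1-\nu$ with a \emph{myopic}
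algorithm, which looks only at the values of single elements.
A version of that analysis for robots that choose one action each, a special
kind of partition matroid, is given by \citet[Theorem~3]{zhou}.

This note gives a shorter proof of Corah's theorem, for all matroids, directly
from the definitions.
The original proof relies on the bijective basis exchange theorem of
\citet{brualdi}, which is usually derived from Hall's marriage theorem.
It takes an exchange bijection between the computed and optimal bases,
arranges that common elements are fixed, compares matched elements in two
cases, and carries the worst removal from one basis to the other.
We avoid the exchange theorem and never relate the two removals.
Instead, we bound each solution separately in terms of one number that the
algorithm itself supplies.

The ingredients are classical, and each is proved where it is used.
Comparing greedy choices with a sorted independent set is the standard argument
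for the matroid greedy algorithm, associated with \citet{rado}, \citet{gale},
and \citet{edmonds}.
The bounds on a set's value by the sum of its individual values appear, for
example, in \citep[Lemma~2.1]{iyer}, and are used in \citep{corah} as well.
Regarding the most valuable individual elements as the adversary's target is
the \emph{bait} idea of \citet{tzoumas}; here it is applied to the optimal
solution.
Our contribution is the observation that these ingredients suffice.

Throughout, $\ground$ is finite and $f:2^\ground\to\mathbb{R}$ is normalized
($f(\emptyset)=0$), monotonic, and submodular (the gain from adding a new
element to a set does not increase as the set grows).
We write $f(x)$ for $f(\{x\})$.

\begin{definition}[Curvature~\citep{conforti}]
  The curvature of $f$ is the least $\nu\in[0,1]$ for which\footnote{%
    Equivalently,
    $\nu=1-\min_x\,[f(\ground)-f(\ground\setminus\{x\})]/f(x)$.
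    The form \eqref{eq:curvature} also allows elements with $f(x)=0$.}
  \begin{align}
    f(\ground)-f(\ground\setminus\{x\})\geq(1-\nu)f(x)
    \quad\text{for all } x\in\ground.
    \label{eq:curvature}
  \end{align}
\end{definition}

\begin{problem}[Resilient submodular maximization]
  \label{prob:resilient}
  Given $f$, a matroid $(\ground,\indep)$ of rank $r$, and an integer
  $\alpha\geq0$, solve
  \begin{align}
    \max_{A\in\indep}\ \min_{B\subseteq A,\ |B|\leq\alpha} f(A\setminus B).
    \label{eq:problem}
  \end{align}
\end{problem}

\noindent
From matroid theory we need only the axioms.
Subsets of independent sets are independent, and if $X,Y\in\indep$ with
$|X|<|Y|$, then $X\cup\{y\}\in\indep$ for some $y\in Y\setminus X$
(\emph{augmentation}).

\section{Approach}

Algorithm~\ref{alg:myopic} is the algorithm of \citet{corah}, with its steps
numbered and ties broken arbitrarily.
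Call $x$ a \emph{candidate at step $i$} if $x\notin\{a_1,\dots,a_{i-1}\}$ and
$\{a_1,\dots,a_{i-1},x\}\in\indep$.

\begin{algorithm}[h!]
  \caption{Myopic maximization~\citep{corah}}\label{alg:myopic}
  \begin{algorithmic}[1]
    \For{$i=1,\dots,r$}
      \State $a_i\gets$ a candidate $x$ at step $i$ with the largest $f(x)$
    \EndFor
    \State \Return $\sol=\{a_1,\dots,a_r\}$
  \end{algorithmic}
\end{algorithm}

Augmentation from any basis provides a candidate at every step, so the
algorithm runs to completion and returns an independent set.

\section{Analysis}

Write $R(A)$ for the part of $A$ that survives a minimizing removal in
\eqref{eq:problem}, and fix an optimal solution $\opt$.
The optimal value is then $f(R(\opt))$.
We compare both solutions with the total individual value of the algorithm's
choices after the first $\alpha$,
\[
  U=\sum_{\alpha<i\leq r}f(a_i),
\]
where an empty sum is zero.

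\begin{theorem}[Approximation performance]
  \label{thm:main}
  The output of Algorithm~\ref{alg:myopic} is feasible for
  Problem~\ref{prob:resilient}, and
  \[
    f(R(\sol))\ \geq\ (1-\nu)\,U\ \geq\ (1-\nu)\,f(R(\opt)).
  \]
\end{theorem}

\begin{proof}
  Feasibility was noted above.
  Since $a_{i+1}$ was already a candidate at step $i$, we have
  $f(a_1)\geq\dots\geq f(a_r)\geq0$.
  Deleting at most $\alpha$ of these numbers therefore leaves a sum of at
  least $U$.
  Now build $R(\sol)$ one element at a time.
  By submodularity, each element gains at least as much as it would if added
  last in all of $\ground$, so \eqref{eq:curvature} gives
  \begin{align}
    f(R(\sol))\geq(1-\nu)\sum_{a\in R(\sol)}f(a)\geq(1-\nu)\,U.
    \label{eq:lower}
  \end{align}

  Next, list $\opt$ as $b_1,\dots,b_m$, where $m\leq r$ and
  $f(b_1)\geq\dots\geq f(b_m)$.
  For each $i\leq m$, augmentation shows that one of $b_1,\dots,b_i$ was a
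  candidate at step $i$, and hence $f(b_i)\leq f(a_i)$.
  The adversary is allowed to remove all $b_i$ with $i\leq\alpha$.
  By submodularity, each other element gains at most its individual value, so
  \begin{align}
    f(R(\opt))\leq f(\{b_i:\alpha<i\leq m\})
    \leq\sum_{\alpha<i\leq m}f(b_i)\leq U.
    \label{eq:upper}
  \end{align}
  Together, \eqref{eq:lower} and \eqref{eq:upper} give the result.
\end{proof}

Although it is not needed for the theorem, the same argument gives the exact
worst-case ratio at a fixed rank.
Let $k=r-\alpha\geq1$, and build $R(\sol)$ in order of selection.
Its first element gains its full individual value, which is at least
$f(a_{\alpha+1})\geq U/k$.
This adds $\nu U/k$ to the bound in \eqref{eq:lower} and improves the factor
to $1-\nu+\nu/k$.
To see that this is attained for $r\geq2$, take the uniform matroid of rank
$r$ on the union of two disjoint $r$-element sets $P$ and $Q$, with
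\[
  f(X)=|X\cap Q|+(1-\nu)|X\cap P|+\nu\min\{1,|X\cap P|\}.
\]
The curvature is $\nu$ and every individual value is $1$.
The algorithm may thus return $P$, which retains $(1-\nu)k+\nu$, whereas $Q$
retains $k$.\footnote{%
  The same factor governs the approximation of a submodular function by its
  individual values, and the example is adapted from that
  setting~\citep[Lemmas~3.1 and~3.2]{iyer}.}

\section{Conclusion}

The $1-\nu$ guarantee follows from two independent estimates: no feasible
solution retains more than $U$ against its worst removal, and the myopic
solution retains at least $(1-\nu)U$.
Neither estimate requires $\opt$ to be a basis or the adversary to use its
whole budget.
When $\nu=0$ and $\alpha=0$, the theorem says that the greedy algorithm
maximizes nonnegative weights over a matroid, so every proof must account for
that fact.
The argument here uses no more matroid theory than the usual proof of this
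special case.
Finally, $U$ can be read off from a run of Algorithm~\ref{alg:myopic}, so it
provides a computable upper bound on the optimum against which other
algorithms can be measured.

\end{document}
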